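\documentclass[12pt,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\Read}{\operatorname{Read}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Core Stable User Association in WLANs with a Near-Linear Number of Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Touati, El-Azouzi, Coupechoux, Altman and Kelif modeled user association in multi-rate WLANs as a matching game with complementarities and peer effects, in which each cell divides its worth by Nash bargaining. They gave a decentralized algorithm for the unique core stable matching, with a bound of $O(n^5)$ proposals, where $n$ is the larger of the numbers of Access Points (APs) and users. We study the same game, with ties broken by a common rule, in an asynchronous network whose nodes may relay short messages. For $F$ APs and $m$ AP-user links, we give a deterministic algorithm that uses $O(m+F^{1+\varepsilon})$ messages for any fixed $\varepsilon>0$, and a variant that uses $O(m\log 2F)$. These bounds hold for all quotas and worths, and include the set-up and every relay hop. When the topology is not known in advance, every instance requires $m$ messages, so the algorithm is optimal up to a constant factor whenever $m\ge F^{1+\varepsilon}$. In terms of $n$, the worst-case complexity is $\Theta(n^2)$. The quadratic lower bound holds even for a known single-rate network controlled by taxes on cell sizes.
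\end{abstract}

\begin{IEEEkeywords}
Matching games, core stability, peer effects, distributed algorithms, message complexity, 802.11.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In a dense IEEE 802.11 wireless local area network (WLAN), a mobile user is often within range of several Access Points (APs). Its throughput depends on the AP it joins, on the number of other users in that cell, and on their data rates. APs therefore rank groups of users ({\it complementarities}), and users care about who shares their cell ({\it peer effects}). An association is {\it core stable} if no group of players would all gain by leaving it to form a coalition of their own.

Touati et al.~\cite{Tou15,Tou17} studied this game when the worth of each cell, possibly modified by a controller, is divided by Nash bargaining. Once ties are broken, there is a unique core stable matching. They proposed the Backward Deferred Acceptance Algorithm (BDAA) to reach it in a decentralized way. With $F$ APs and $W$ users, they bound the number of proposals by $F^3W^2$, which is $O(n^5)$ for $n=\max(F,W)$ \cite[Section V-C]{Tou15}. Without complementarities and peer effects, deferred acceptance~\cite{GS62} makes at most one proposal on each of the $m\le FW$ AP-user links. This raises two questions. Do preferences over groups really require more communication? What is the smallest number of messages with which the network can reach the core?

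The difficulty is that an AP may have to revise its favorite cell each time it loses a user. If an AP covering $d$ users announces every revision to all of them, it may send on the order of $d^2$ messages. Alternatively, the network can repeatedly search a spanning tree for the best remaining cell. This elementary method already gives $O(m+F^2)$ messages, but it pays for a search of the whole network for each cell, however sparse the coverage is.

We avoid both costs by separating two operations. An AP {\it posts} the value of its favorite cell to a few nearby nodes, and it {\it queries} nearby nodes to learn whether a competitor has a better one. There are $O(m)$ values to post. We order the decisions so that only three queries are needed per cell formed, whatever the size of the cells. We can then afford a communication structure in which a post costs a constant number of messages and a query costs $O(F^\varepsilon)$.

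\subsection{Related Work}

Farrell and Scotchmer~\cite{FS88} showed that a greedy choice of coalitions is core stable when all players rank coalitions in the same way; see~\cite{CK22} for later work on these games. Echenique and Yenmez~\cite{EY07} gave a fixed-point method for matching with preferences over colleagues. Pycia~\cite{Pyc12} characterized, under regularity conditions, the sharing rules that guarantee stability. He observed that under Nash bargaining the fear of ruin of Aumann and Kurz~\cite{AK77} ranks the coalitions. The facts recalled in Section~\ref{sec:core} come from these works.

Two later proposal algorithms cover wider classes of preferences than ours. Chau, Elbassioni and Zhou~\cite{CEZ20} treat acyclic preferences, with a running time bound whose exponent is the largest coalition size. Iwase et al.~\cite{IRSG26} allow the two sides to disagree and prove finite convergence, with an iteration bound that is not polynomial in general. For the game of~\cite{Tou15} with arbitrary quotas, we know of no published bound better than that of BDAA. When all quotas equal one, the problem is greedy weighted matching. Hoepman~\cite{Hoe04}, building on Preis~\cite{Pre99}, solves that case with $O(m)$ messages. There, each link has a fixed weight known to both of its ends, which is no longer true with peer effects.

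Our algorithm builds on two existing techniques. The first is the nearest-neighbor chain of hierarchical clustering~\cite{Mur83}, applied to centralized one-to-one stable matching by Eppstein, Goodrich and Mamano~\cite{EGM17} and developed further in~\cite{Mam19}. We adapt its stack argument to cells of arbitrary size and to queries that may return a distant AP. The second is the regional matching of Awerbuch and Peleg~\cite{AP90,AP95}, a system of intersecting read and write sets. Our construction uses ball growing~\cite{Awe85}, a spanner~\cite{PS89}, and the control of explored edges from~\cite{ABCP98}. We give it in full because its own message cost has to fit in the final bound.

Communication lower bounds for stable matching with unrestricted preferences appear in~\cite{Seg07,GNOR19}. They do not directly apply to a commonly ranked game. Our lower bound for known networks applies the standard fooling set method~\cite{KN97} to the tax schedules of the APs.

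\subsection{Contributions}

For the Nash bargaining game with a common tie-breaking rule, in the asynchronous model of Section~\ref{sec:model}, we prove the following results.

\noindent$\bullet$ The core stable matching can be found deterministically with $O(m+F^{1+\varepsilon})$ messages for every fixed $\varepsilon>0$, and also with $O(m\log 2F)$ messages (Theorem~\ref{thm:main}). Unlike BDAA, our algorithm asks the nodes to forward control messages. Every such hop is counted.

\noindent$\bullet$ Without prior knowledge of the topology, these bounds are optimal up to a constant factor on every instance with $m\ge F^{1+\varepsilon}$, and up to a factor $O(\log 2F)$ on all instances.

\noindent$\bullet$ For $2F\le m\le F^2/5$, the worst case requires $\Omega(m)$ messages even if the topology is known, all links have the same rate, and any two nodes can communicate directly (Theorem~\ref{thm:lower}). In particular, the $O(n^5)$ bound is replaced by the tight bound $\Theta(n^2)$.

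Sections~\ref{sec:model} and~\ref{sec:game} describe the network and the game. Section~\ref{sec:core} recalls the structure of the core. Section~\ref{sec:mechanism} presents the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusion} the remaining questions. The proofs are in Appendix~\ref{app:proofs}.

\section{System Model}\label{sec:model}

\begin{table}[t]
\footnotesize\centering
\begin{tabular}{llll}
\hline
$\cF$, $F$ & set and number of APs & $\cW$, $W$ & set and number of users\\
$N$, $n$ & $F+W$ and $\max(F,W)$ & $m$ & number of links\\
$\cW_f$, $d_f$ & users covered by $f$ and their number & $q_f$ & quota of $f$\\
$v(C)$ & worth of coalition $C$ & $s_{i,C}$ & payoff of $i$ in $C$\\
$\chi_C$ & fear of ruin of $C$ & $\kappa_f$ & key of AP $f$\\
\hline
\end{tabular}
\caption{Notations}\label{tab:notations}
\end{table}

Table~\ref{tab:notations} lists the main notations. Logarithms are in base two unless another base is shown. An AP $f\in\cF$ and a user $w\in\cW$ are joined by a {\it link} if their data rate is positive. The links form the bipartite {\it coverage graph}. AP $f$ covers a set $\cW_f$ of $d_f$ users, so $m=\sum_f d_f$. Two distinct APs are {\it rivals} if they cover a common user. We assume that the coverage graph is connected and has a link, so that $m\ge\max(F,W)$. In a disconnected network the components run independently and the upper bounds add up.

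The nodes exchange messages over the links. Links are reliable and first-in first-out, with arbitrary finite delays, and there is no clock. A message holds a constant number of words. A word is an identifier, an integer of $O(\log N)$ bits, or one value of the fear of ruin defined in Section~\ref{sec:core}. Under equal sharing, such a value is simply a payoff. Each transmission over one link counts as one message, so an AP that addresses $d$ users pays for $d$ messages.

Initially, a node knows its own unique identifier of $O(\log N)$ bits, its own utility function, and its worth when alone. It distinguishes its links only by local port numbers. An AP can also solve the bargaining problem of each of its own cells, as in Step~1.b of BDAA. Nothing else about the network is known, not even its size. Every node starts the protocol and follows it. Each node must eventually output, irrevocably, the links to its partners.

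\section{Matching Game Formulation}\label{sec:game}

A {\it cell} of AP $f$ is a set $\{f\}\cup J$ with $\emptyset\ne J\subseteq\cW_f$ and $|J|\le q_f$, where the quota $q_f\ge1$ is arbitrary. A {\it coalition} is a cell or a single player. Each coalition has a worth $v(C)\ge0$. We make no other assumption on $v$, so it may be the output of any control transformation of~\cite{Tou15}.

The worth is divided by Nash bargaining:
\begin{equation}\label{eq:nash}
(s_{i,C})_{i\in C}=\argmax\Big\{\prod_{i\in C}u_i(x_i)\;:\;x_i\ge0,\ \sum_{i\in C}x_i\le v(C)\Big\}.
\end{equation}
As in~\cite{Pyc12,Tou15}, each utility $u_i:\mathbb{R}^+\to\mathbb{R}^+$ is increasing, differentiable and strictly log-concave, and $u_i(x)/u_i'(x)\to0$ as $x\to0$. Equal sharing is the case $u_i(x)=x$.

Each player prefers a larger payoff. Ties are broken by a common rule. Being alone comes first, then cells in increasing order of AP identifier, and cells of the same AP in lexicographic order of their sorted user identifiers. This completes the index rule of~\cite[Section III-A]{Tou15}. It plays no role when the payoffs already give strict preferences.

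\begin{definition}[Core stability]
A matching is a set $M$ of disjoint cells, all other players being alone. A coalition blocks $M$ if each of its members strictly prefers it to its own coalition under $M$. A matching is core stable if no coalition blocks it.
\end{definition}

This is equivalent to the definition by domination used in~\cite{Tou15}, because a deviating group splits into cells and single players.

\section{The Core Stable Structure}\label{sec:core}

The {\it fear of ruin} of player $i$ is $\chi_i(x)=u_i(x)/u_i'(x)$, with $\chi_i(0)=0$. The two lemmas of this section are known, and we include short proofs for completeness.

\begin{lemma}[\cite{AK77,Pyc12}]\label{lem:for}
Each $\chi_i$ is strictly increasing. For each coalition $C$, there is a number $\chi_C$ such that $\chi_i(s_{i,C})=\chi_C$ for all $i\in C$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:core}.\end{proof}

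Order all cells by decreasing $\chi_C$, breaking ties by the common rule, and write $C\succ C'$ if $C$ comes first. By Lemma~\ref{lem:for}, every player ranks its cells according to $\succ$. A cell $C$ is {\it acceptable} if all its members prefer it to being alone, that is, if $\chi_C>\chi_{\{i\}}$ for all $i\in C$.

\begin{lemma}[cf.\ \cite{FS88,Pyc12}]\label{lem:core}
A matching $M$ is core stable if and only if its cells are acceptable and every acceptable cell $C\notin M$ intersects a cell $C'\in M$ with $C'\succ C$. There is exactly one such matching.
\end{lemma}
\begin{proof}See Appendix~\ref{app:core}.\end{proof}

\section{Mechanism for Decentralized Association}\label{sec:mechanism}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the game of Section~\ref{sec:game} in the model of Section~\ref{sec:model}. The unique core stable matching can be computed by a deterministic algorithm with
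\begin{itemize}
\item[(a)] $O\big(\varepsilon^{-3}(m+F^{1+\varepsilon})\big)$ messages, for any fixed $\varepsilon\in(0,1]$, or
\item[(b)] $O(m\log 2F)$ messages.
\end{itemize}
The implied constants are absolute. In both cases, AP $f$ computes its best acceptable cell within a given set of users at most $d_f+1$ times.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Appendix~\ref{app:wifi} shows that this local computation reduces to sorting in the saturated 802.11 model with taxes on cell sizes.

The mechanism has three steps. The APs first connect to each other through the users. They then build a directory, and finally use it to form the cells. If $F=1$, the AP collects the identifiers and the values $\chi_{\{w\}}$ of its users and announces its best acceptable cell, if any. This takes $O(m)$ messages, so we assume $F\ge2$ from now on.

\subsection{Connecting the Access Points}

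\begin{lemma}\label{lem:backbone}
With $O(m+F\log F)$ messages, the nodes can construct a connected graph $A$ on $\cF$, and a rooted spanning tree of $A$, such that:
\begin{itemize}
\item[(i)] $A$ has at most $m$ edges, and a transmission over an edge of $A$ costs two messages;
\item[(ii)] rivals are at distance at most two in $A$;
\item[(iii)] each AP knows $F$, $m$, and the identifier and value $\chi_{\{w\}}$ of each user $w$ it covers.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:backbone}.\end{proof}

We call this spanning tree the {\it backbone}. A broadcast, an aggregation towards the root, or a depth-first tour by a token costs $O(F)$ messages on the backbone. These operations are used to start each phase after the previous one has ended.

\subsection{Building a Directory}

The following is a form of regional matching~\cite{AP95}.

\begin{definition}[Directory]
A directory is a family of rooted trees in $A$ together with, for each AP $f$, two subfamilies $\Post(f)$ and $\Read(f)$ of trees containing $f$. The scope
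\[
S(f)=\{g\in\cF:\ \Read(f)\cap\Post(g)\ne\emptyset\}
\]
must contain $f$ and all its rivals. Each AP knows its two subfamilies, and its parent in every tree that contains it.
\end{definition}

A scope may contain other APs as well, and $g\in S(f)$ need not imply $f\in S(g)$. The cost of using a directory depends on an upper bound $h\ge1$ on the depth of its trees, and on
\[
r=\max_f|\Read(f)|,\qquad P=\sum_f d_f\,|\Post(f)|.
\]

\begin{proposition}\label{prop:directory}
Given the output of Lemma~\ref{lem:backbone}, the APs can deterministically construct either of the following directories.
\begin{itemize}
\item[(a)] For any integer $k\ge1$ and $t=\lceil F^{1/k}\rceil$, a directory with $h=O(k^2)$, $r\le3t^2$ and $P\le km$, using $O(m+k^3t^2F)$ messages.
\item[(b)] A directory with $h=O(\log F)$, $r=1$ and $P\le10m$, using $O(m\log F)$ messages.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:directory}.\end{proof}

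An AP reaches the root of a tree by following parent pointers. Each relay records the child from which the message of that AP arrived. The root can then reach any AP that has already contacted it. Either trip costs $O(h)$ messages.

\subsection{Access Point Association}

Cells are formed one at a time and are never broken. A cell is {\it available} if it is acceptable and none of its members has been matched. The {\it offer} of AP $f$ is its best available cell $C$, and its {\it key} is the pair $\kappa_f=(\chi_C,-\mathrm{id}(f))$. Keys are compared lexicographically. If $f$ has no available cell, in particular if it is matched, its key is a symbol $\bot$ smaller than all pairs.

The set of available cells only shrinks, so {\it keys never increase}. Two distinct APs with offers have distinct keys, and the larger key belongs to the offer that comes first in $\succ$.

To {\it post} its key, $f$ sends it with its identifier to the root of each tree in $\Post(f)$. Each root stores the latest key received from each AP. The algorithm uses two operations.

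\noindent$\bullet$ \textsc{Query}$(f)$. AP $f$ asks the root of each tree in $\Read(f)$ for its largest stored key and waits for all answers. The operation returns the AP with the largest of these keys.

\noindent$\bullet$ \textsc{Commit}$(f)$. The offer of $f$ is added to the matching. AP $f$ posts $\bot$ and tells the users of the cell that they are matched. Each of these users notifies its other APs. On each notification, an AP recomputes its offer and posts its key. Each of these messages is acknowledged once all the messages it caused have been acknowledged. The operation ends when $f$ has all its acknowledgments.

Only the holder of a single token may start an operation. Successive posts of an AP to a root follow the same route and so arrive in order. Hence the stored keys are up to date between operations, and \textsc{Query}$(f)$ returns the AP with the largest current key in $S(f)$.

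\begin{algorithm}[t]
\small
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
\KwData{The backbone and a directory.}
\KwResult{The core stable matching.}
\textit{Step 1 (Initialization):} every AP computes its offer, posts its key, and waits for acknowledgments\;
\textit{Step 2 (Association):} a token tours the backbone\;
\ForEach{AP $f$ reached by the tour}{
  \lWhile{$\kappa_f\ne\bot$}{\textsc{Visit}$(f)$}
}
\textit{Step 3 (Termination):} the end of the tour is announced to all APs, and by them to all users. Players not yet matched stay alone\;
\BlankLine
\Proc{\textsc{Visit}$(f)$}{
  $x\leftarrow\kappa_f$\;
  \While{$\kappa_f=x$}{
    $g\leftarrow\textsc{Query}(f)$\;
    \eIf{$g=f$}{\textsc{Commit}$(f)$\;}{\textsc{Visit}$(g)$\;}
  }
}
\caption{Ascending Chain Algorithm}\label{alg:chain}
\end{algorithm}

Algorithm~\ref{alg:chain} gives the order of the operations. When $f$ calls \textsc{Visit}$(g)$, the token goes to $g$ through the root that reported the key of $g$. It returns by the same route when the call ends. A call ends as soon as its AP holds the token and finds that its key has changed. Appendix~\ref{app:example} shows a short run.

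The calls in progress form a chain of APs with increasing keys. One commitment may change the keys of many APs in the network. The next lemma shows that at most two of them lie on the chain.

\begin{lemma}\label{lem:chain}
Let $f_1,\dots,f_\ell$ be the APs whose calls to \textsc{Visit} are in progress, from the oldest call to the newest. These APs are distinct, and a commitment by $f_\ell$ does not change the keys of $f_1,\dots,f_{\ell-2}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\begin{proposition}\label{prop:conv}
Algorithm~\ref{alg:chain} terminates. If it forms $\nu$ cells, it makes at most $2\nu$ calls to \textsc{Visit} and at most $3\nu$ queries.
\end{proposition}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{proposition}\label{prop:stab}
Algorithm~\ref{alg:chain} outputs the unique core stable matching.
\end{proposition}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

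\begin{proposition}\label{prop:cost}
Algorithm~\ref{alg:chain} sends $O(m+hP+hrF)$ messages, and AP $f$ computes its offer at most $d_f+1$ times.
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds of this section apply to deterministic algorithms, and to algorithms with private random bits that terminate with probability one and never give a wrong output. The first adapts a folklore argument for networks of unknown topology (see~\cite{AGPV90}).

\begin{proposition}\label{prop:links}
In the model of Section~\ref{sec:model}, an algorithm that is correct on all instances sends at least $m$ messages on every instance.
\end{proposition}
\begin{proof}See Appendix~\ref{app:links}.\end{proof}

This bound only reflects the cost of discovering the network. The next one still holds when the network is known and the APs have a wired connection to each other.

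\begin{theorem}\label{thm:lower}
Let $F,m,K$ be positive integers with $2F\le m\le F^2/5$ and $K\ge16$. There is a connected coverage graph with $F$ APs, $W=\lfloor F/2\rfloor$ users and $m$ links that has the following property. Consider the equal sharing games on this graph in which all quotas equal $W-1$, single players have worth zero, and the payoff in a cell is an integer in $[1,2K(W+1)]$ that depends only on the AP and the cell size and strictly increases with the size. Any asynchronous algorithm that solves all these games with messages of at most $B$ bits sends, on one of them, an expected number of messages at least
\[
\frac{m\log K}{16\,(B+2+\log N)}.
\]
This holds even if all nodes know the graph and any two nodes can communicate directly.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

These are controlled 802.11 games in the sense of~\cite{Tou15}. With one data rate and equal packet lengths, the worth of a cell is positive, depends only on its size, and is shared equally. In a small enough unit of throughput, any of the payoff schedules above is obtained by multiplying the worth by a tax rate $c_f(|C|)\in(0,1]$ known to AP $f$. The resulting preferences are single-peaked in the cell size, although the tax rates need not be Gaussian.

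\begin{corollary}\label{cor:tight}
In the model of Section~\ref{sec:model}, the worst-case message complexity of computing the core stable matching is $\Theta(n^2)$. For fixed $\varepsilon$, the algorithm of Theorem~\ref{thm:main}(a) is optimal up to a constant factor on every instance with $m\ge F^{1+\varepsilon}$. That of Theorem~\ref{thm:main}(b) is optimal up to a factor $O(\log 2F)$ on every instance.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(a) with $\varepsilon=1$ gives $O(n^2)$. In Theorem~\ref{thm:lower}, take $K=2N$. Payoffs then have $O(\log N)$ bits, so $B=O(\log N)$ and the bound is $\Omega(m)$. The choice $F=n$, $m=\lfloor n^2/5\rfloor$ gives $\Omega(n^2)$. The other claims follow from Proposition~\ref{prop:links}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Nash bargaining with a common tie-breaking rule, and when nodes can relay messages, complementarities and peer effects add little to the communication needed for a stable association. The core is reached with $O(m)$ messages, as in ordinary deferred acceptance, as soon as $m\ge F^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The worst case in terms of $n$ is $\Theta(n^2)$. For sparser networks a gap of at most $O(\log 2F)$ remains, and we do not know whether $O(m)$ messages always suffice. We have not tried to minimize latency, and we have assumed a static network whose nodes report truthfully. Mobility and strategic reporting are left open.

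\appendices

\section{Computing Offers in IEEE 802.11}\label{app:wifi}

Consider the saturated model of~\cite[Appendix A]{Tou15}. Assume that the attempt rate depends only on the cell size, that the AP's own mean packet transmission time is fixed, and that single players have worth zero. The utilities are $u_i(x)=x^{\alpha_i}$, so $\chi_i(x)=x/\alpha_i$ and $\chi_C=v(C)/\sum_{i\in C}\alpha_i$. The throughput formula given there, multiplied by any tax rate $c_f(|C|)\ge0$, yields
\[
\chi_{\{f\}\cup J}=\frac{\gamma_f(|J|)}{\delta_f(|J|)+\sum_{w\in J}\tau_{wf}}.
\]
Here $\tau_{wf}$ is the mean packet transmission time of $w$ with $f$, and $\gamma_f\ge0$ and $\delta_f>0$ depend only on the size. If $\gamma_f(j)=0$, no cell with $j$ users is acceptable. Otherwise, the best available one consists of the $j$ unmatched users with the smallest $\tau_{wf}$, ties being broken by identifier. After sorting its users once, AP $f$ therefore finds each offer by comparing at most $d_f$ cells. It does not need to list all its cells.

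\section{Proofs}\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:for} and~\ref{lem:core}}\label{app:core}

\begin{proof}[Proof of Lemma~\ref{lem:for}]
The function $\log u_i$ is increasing and strictly concave on $(0,\infty)$. Its derivative $1/\chi_i$ is thus positive and strictly decreasing, which proves the first claim. If $v(C)=0$, all payoffs vanish and $\chi_C=0$. If $v(C)>0$, the maximum in~\eqref{eq:nash} is positive and the whole worth is distributed. No payoff is zero: as $(\log u_i)'$ tends to infinity at zero, a small transfer to a player with zero payoff would increase the product. The first-order conditions then make $(\log u_i)'(s_{i,C})$ equal for all $i\in C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
No single player blocks $M$ exactly when all cells of $M$ are acceptable. In that case only an acceptable cell can block. An acceptable cell $C\notin M$ fails to block exactly when one of its members lies in a cell $C'\in M$ with $C'\succ C$. This proves the criterion.

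Scanning the acceptable cells from best to worst, and keeping each one that is disjoint from those already kept, gives a matching that meets the criterion. Suppose that two different matchings $M,M'$ meet it. Let $C$ be the best cell of their symmetric difference, say $C\in M\setminus M'$. Then $C$ intersects some $C'\in M'$ with $C'\succ C$. The cells of $M$ are disjoint, so $C'\notin M$. This contradicts the choice of $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:backbone}}\label{app:backbone}

\begin{proof}
Every AP sends its identifier on all its links. A user $w$ that has heard from all its APs selects the one with the smallest identifier, $a(w)$. For each of its other APs $f$, it announces the edge $\{a(w),f\}$ to both ends. It then sends its own identifier and $\chi_{\{w\}}$ on all its links, which marks the end of its announcements. This takes $O(m)$ messages.

Let $A$ consist of the announced edges. The two ends of an edge communicate through the user of smallest identifier that announced it. There are at most $m$ edges. Two APs covering $w$ are each equal or adjacent to $a(w)$. This gives (ii), and shows that $A$ is connected because the coverage graph is.

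We now use the theorem of Gallager, Humblet and Spira~\cite{GHS83}. In a connected asynchronous network with $V$ nodes, $E$ edges and distinct edge weights, their deterministic algorithm constructs the minimum spanning tree with $O(E+V\log V)$ messages, each holding at most one weight and $O(\log V)$ other bits. With distinct identifiers it also elects a root. We run it on $A$, the weight of an edge being the sorted pair of identifiers of its ends. One aggregation and one broadcast then make $F$ and $m=\sum_f d_f$ known to all APs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:directory}}\label{app:directory}

Both directories use the following ball growing procedure. Its inputs are a spanning subgraph $H$ of $A$, positive integer weights $\omega(f)$ of $O(\log N)$ bits, and integers $s\ge1$ and $t\ge2$. For a set $X$ of APs, write $\omega(X)=\sum_{f\in X}\omega(f)$ and $\vol_H(X)=\sum_{f\in X}\deg_H(f)$.

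Start with $V_1=\cF$. As long as $V_j\ne\emptyset$, take an AP $c_j\in V_j$, and let $B_j(\rho)$ be the ball of radius $\rho$ around $c_j$ in the induced graph $H[V_j]$. Let $\rho_j$ be the least $\rho\in\{0,s,2s,\dots\}$ such that
\begin{equation}\label{eq:stop}
\omega(B_j(\rho+s))\le t\,\omega(B_j(\rho)).
\end{equation}
Put $Z_j=B_j(\rho_j)$ and $X_j=B_j(\rho_j+s)$. Let $T_j$ be a breadth-first tree of $X_j$ rooted at $c_j$, and set $V_{j+1}=V_j\setminus Z_j$. The sets $Z_j$ partition $\cF$, while the sets $X_j$ may overlap.

\begin{lemma}\label{lem:balls}
Let $h\ge s\big(1+\log_t(\omega(\cF)/\min_f\omega(f))\big)$.
\begin{itemize}
\item[(i)] We have $\rho_j+s\le h$ for all $j$, and $\sum_j\omega(X_j)\le t\,\omega(\cF)$.
\item[(ii)] Let $Y\ne\emptyset$ induce a subgraph of $H$ of diameter at most $s$. If $j$ is the first index with $Z_j\cap Y\ne\emptyset$, then $Y\subseteq X_j$.
\item[(iii)] The procedure can be carried out with
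\[
O\Big(F+\sum_j\big[\,h|X_j|+\vol_H(B_j(\rho_j+s-1))\,\big]\Big)
\]
messages.
\item[(iv)] If $s=2\sigma$ for an integer $\sigma$, each AP $f$ can identify a tree, called its home tree, that contains all APs within distance $\sigma$ of $f$ in $H$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each failure of~\eqref{eq:stop} multiplies the weight of the ball by more than $t$. So $\rho_j$ exists and $t^{\rho_j/s}\omega(c_j)\le\omega(\cF)$, which gives the first bound. The second follows by summing $\omega(X_j)\le t\,\omega(Z_j)$ over $j$.

(ii) By the choice of $j$, we have $Y\subseteq V_j$. Every member of $Y$ is therefore within distance $s$ of $Z_j$ in $H[V_j]$.

(iii) A token tours the backbone. When it reaches an AP that has not been removed, this AP becomes $c_j$ and keeps the token while it builds $T_j$ one layer at a time. To add a layer, $c_j$ broadcasts on the current tree, and the APs of the last layer probe all their edges in $H$. A probed AP always answers. It joins the tree if it is neither removed nor already in the tree. An aggregation then returns the weight of the new ball to $c_j$. When~\eqref{eq:stop} holds, a last broadcast announces $\rho_j$, and the APs of depth at most $\rho_j$ mark themselves removed. There are at most $h$ layers, so the broadcasts and aggregations cost $O(h|X_j|)$. Only the APs of $B_j(\rho_j+s-1)$ probe their edges, and each does so once for this tree.

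(iv) The ball $Y$ of radius $\sigma$ around $f$ in $H$ induces a subgraph of diameter at most $s$. Take the index $j$ given by (ii), so that $T_j$ contains $Y$. A path of length at most $\sigma$ joins $f$ to $Z_j$ inside $Y\subseteq V_j$, so $f$ has depth at most $\rho_j+\sigma$ in $T_j$. Conversely, if $f$ has depth at most $\rho_i+\sigma$ in a tree $T_i$, then $Z_i$ meets $Y$, and so $i\ge j$. Thus $f$ recognizes $T_j$ as the first tree $T_i$ that contains it at depth at most $\rho_i+\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:directory}(a)]
Note that $t\ge2$ and $t^k\ge F$.

{\it A sparse subgraph.} Run the procedure on $A$ with $s=1$ and $\omega\equiv1$. The trees have depth at most $k+1$ and total size at most $tF$. The probing sets $B_j(\rho_j+s-1)=Z_j$ are disjoint, so this run costs $O(m+ktF)$ messages. Let $H$ be the union of the trees. By Lemma~\ref{lem:balls}(ii), the two ends of any edge of $A$ lie in a common tree, and so are within distance $2(k+1)$ in $H$. Hence $H$ is connected, and rivals are within distance $\sigma=4(k+1)$ in $H$. The total degree $e=\vol_H(\cF)$ satisfies $F\le e\le2tF$.

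{\it Rounds.} Let $R_1=\cF$. In round $i$, the APs count $R_i$ on the backbone and stop if it is empty. Otherwise they run the procedure afresh on all of $H$, with $s=2\sigma$ and
\[
\omega_i(f)=\begin{cases}\deg_H(f)+\lceil e/|R_i|\rceil&\text{if }f\in R_i,\\ \deg_H(f)&\text{otherwise.}\end{cases}
\]
These weights are positive, and $\omega_i(\cF)\le2e+|R_i|\le3e\le6tF\le t^{k+4}$. We can therefore take $h=2\sigma(k+5)=O(k^2)$. Let $o_i(f)$ be the number of trees of round $i$ that contain $f$, and set
\[
R_{i+1}=\{f\in R_i:\ o_i(f)>3t^2\}.
\]
By Lemma~\ref{lem:balls}(i),
\[
\frac{e}{|R_i|}\sum_{f\in R_i}o_i(f)\le\sum_j\omega_i(X_j)\le3te .
\]
So $\sum_{f\in R_i}o_i(f)\le3t|R_i|$, which implies $|R_{i+1}|<|R_i|/t$. Since $F\le t^k$, the set is empty after at most $k$ rounds.

{\it The directory.} A tree is named by its round and its root. Let $\Post(g)$ consist of the home trees of $g$, one from each round. Let $\Read(f)$ consist of all trees containing $f$ in the unique round $i$ such that $f\in R_i\setminus R_{i+1}$. Then $P\le km$ and $r\le3t^2$. If $g$ is $f$ or a rival of $f$, the home tree of $g$ in that round contains $f$. It therefore belongs to $\Read(f)\cap\Post(g)$.

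{\it Cost.} Both $|X_j|$ and $\vol_H(X_j)$ are at most $\omega_i(X_j)$. By Lemma~\ref{lem:balls}(iii), a round costs $O(F+hte)=O(k^2t^2F)$ messages. The total, including the construction of $H$, is $O(m+k^3t^2F)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:directory}(b)]
Run the procedure once on $H=A$, with $s=4$, $t=2$ and
\[
\omega(f)=d_f+\deg_A(f)+\lceil m/F\rceil .
\]
Then $\omega(\cF)\le m+2m+(m+F)\le5m$ and $\min_f\omega(f)\ge m/F$, so we can take $h=4(1+\log 5F)$. Let $\Read(f)$ consist of the home tree of $f$ alone, and let $\Post(g)$ consist of all trees containing $g$. The home tree of $f$ contains $f$ and its rivals by Lemma~\ref{lem:backbone}(ii), so this is a directory. We have $r=1$ and $P\le\sum_j\omega(X_j)\le10m$. Since $|X_j|$ and $\vol_A(X_j)$ are at most $\omega(X_j)$, the construction costs $O(F+hm)=O(m\log F)$ messages.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

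\begin{proof}
Let $x_i$ be the key of $f_i$ at the start of its call. Step~2 ensures that $x_1\ne\bot$. For $i<\ell$, consider the query of $f_i$ that led to the current call of $f_{i+1}$. At that time the key of $f_i$ was $x_i$, by the loop condition, and $x_{i+1}$ was the largest key in $S(f_i)$. Since $f_i\in S(f_i)$ and $f_{i+1}\ne f_i$, we get $x_i<x_{i+1}$. Keys never increase, so from that time on
\begin{equation}\label{eq:scope}
\kappa_g\le x_{i+1}\qquad\text{for all }g\in S(f_i).
\end{equation}
As $x_1<\dots<x_\ell$ and keys never increase, no AP occurs twice in the chain.

When $f_\ell$ starts a commitment, its key is $x_\ell$. For $i\le\ell-2$ we have $x_\ell>x_{i+1}$, so $f_\ell\notin S(f_i)$ by~\eqref{eq:scope}. Hence $f_\ell$ is neither $f_i$ nor a rival of $f_i$. The new cell is thus disjoint from every cell of $f_i$, and the key of $f_i$ does not change.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

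\begin{proof}
Each AP commits at most once. A call \textsc{Visit}$(f)$ ends only if a commitment made during the call has changed $\kappa_f$. Charge the call to the first such commitment. By Lemma~\ref{lem:chain}, a commitment can be charged only by the two newest calls in progress when it occurs. So at any time at most $2F$ calls have ended, and by the same lemma at most $F$ are in progress.

Each query is followed by its own commitment or its own new call. The number of operations is therefore finite. Each operation ends after finitely many messages, so the algorithm terminates. At that point every call has ended and has been charged to one of the $\nu$ commitments. There were thus at most $2\nu$ calls, and at most $\nu+2\nu$ queries.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

\begin{proof}
Only available cells are committed, so the output $M$ consists of disjoint acceptable cells. The tour leaves an AP only when its key is $\bot$, so no cell is available at the end.

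Let $C\notin M$ be an acceptable cell, with AP $g$. Since $C$ is unavailable at the end, it intersects a committed cell. Let $C'$ be the first such cell, with AP $f$. Just before this commitment, $C$ was available and $C'$ was the offer of $f$. If $g=f$, then $C'\succ C$ by the definition of an offer.

If $g\ne f$, then $C$ and $C'$ share a user, so $g$ is a rival of $f$ and $g\in S(f)$. The preceding query returned $f$, so $\kappa_f>\kappa_g$. Hence $C'$ is better than the offer of $g$, which is at least as good as $C$. In both cases $C'\succ C$, and Lemma~\ref{lem:core} applies.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:cost} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
A user is matched at most once. Informing the matched users and notifying their other APs therefore costs $O(m)$ messages in total, and AP $f$ receives at most $d_f$ notifications. It computes its offer at the start and after each notification, so at most $d_f+1$ times. Counting its own commitment, it posts at most $d_f+2\le3d_f$ times. Each post costs $O(h|\Post(f)|)$, so all posts cost $O(hP)$. Acknowledgments at most double these counts.

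By Proposition~\ref{prop:conv} and $\nu\le F$, the queries cost $O(hrF)$, and moving the token for calls and returns costs $O(hF)$. The tour and Step~3 cost $O(F+m)=O(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the constructions of Lemma~\ref{lem:backbone} and Proposition~\ref{prop:directory}, and then Algorithm~\ref{alg:chain}. The output is correct by Propositions~\ref{prop:conv} and~\ref{prop:stab}. Proposition~\ref{prop:cost} gives the bound on local computations.

For (a), use the first directory with $k=\lceil2/\varepsilon\rceil\le3/\varepsilon$. Then $t^2\le4F^{2/k}\le4F^{\varepsilon}$, and $\log F=O(F^\varepsilon/\varepsilon)$. The three steps cost
\[
O(m+F\log F)+O(m+k^3t^2F)+O(k^3m+k^2t^2F)=O\big(\varepsilon^{-3}(m+F^{1+\varepsilon})\big).
\]
For (b), use the second directory. Since $F\le m$, each step costs $O(m\log F)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:links}}\label{app:links}

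\begin{proof}
Suppose that in some execution all nodes give their output while no message has been sent on a link $(f,w)$. Build a second instance by replacing this link with a path $f,w',f',w$ through a new user $w'$ and a new AP $f'$. Keep the same ports and rates at $f$ and $w$, and let $w'$ take the place of $w$ in all the data of $f$. Every old node has the same initial knowledge as before. If the messages of $w'$ and $f'$ are delayed long enough, the old nodes can repeat the execution, and $w$ gives the same output.

If this output selects the port in question, give worth zero to all coalitions containing $f'$. No cell of $f'$ is then acceptable, so the output is wrong. Otherwise, let $u_{f'}=u_w$, give worth zero to all coalitions containing $f'$ except $\{f',w\}$, and give this cell more than twice the largest payoff that $w$ can get elsewhere. Its worth is split equally, so it is the first choice of both its members and belongs to the core stable matching. Again the output of $w$ is wrong. Hence every link carries a message.
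\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
{\it The graph.} The assumptions imply $F\ge10$. Number the users $1,\dots,W$. Give each user $w$ a private AP $g_w$ that covers only $w$. Let $\cF_0$ be the set of the other $\lceil F/2\rceil$ APs, and put $m_0=m-W\ge m/2$. We have
\[
F-1\le m_0\le\lceil F/2\rceil(W-1),
\]
where the second inequality follows from $m\le F^2/5\le\lceil F/2\rceil W-1$. Join $\cF_0$ and the users by a path that alternates between them and visits them all. It has $F-1$ links. Add links between $\cF_0$ and the users until there are $m_0$, keeping every AP degree at most $W-1$. The graph is connected, and the quotas exclude no set of covered users.

{\it The games.} For $y\in\{1,\dots,K\}^W$, put $a_w(y)=2(Kw+y_w)$. These even numbers strictly increase with $w$ and are at most $2K(W+1)$. In the game $\Gamma_y$, the cell $\{g_w,w\}$ pays $a_w(y)$ to each member. If $f\in\cF_0$ covers the users $w_1<\dots<w_{d_f}$, then each of its cells with $j$ users pays $a_{w_j}(y)-1$ to each member. This game belongs to the class in the theorem.

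Let $M_0$ match every user with its private AP. A cell of $f\in\cF_0$ with $j$ users contains a user $w\ge w_j$, who receives $a_w(y)>a_{w_j}(y)-1$ under $M_0$. So no coalition blocks $M_0$, and $M_0$ is the core stable matching of every $\Gamma_y$.

{\it Histories.} Call an execution complete if all nodes have given their output. The history of $f\in\cF_0$ is its sequence of send and receive events, each recorded with its direction, the other node, and the message. We claim that the history of $f$ in a complete execution on $\Gamma_y$ determines the restriction of $y$ to $\cW_f$.

Suppose instead that $f$ has the same history in complete executions on $\Gamma_y$ and $\Gamma_{y'}$, where $y$ and $y'$ differ on $\cW_f$. By symmetry, assume $y_{w_j}>y'_{w_j}$ for some $j$. Consider the game in which the cells of $f$ pay as in $\Gamma_y$ and all other cells pay as in $\Gamma_{y'}$. It also belongs to the class. Since the two histories agree, this game has an execution in which $f$ behaves as on $\Gamma_y$ and all other nodes behave as on $\Gamma_{y'}$. In that execution every user selects its private AP. But
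\[
a_{w_j}(y)-1>a_{w_j}(y')\ge a_{w_i}(y')\qquad\text{for all }i\le j,
\]
so $\{f,w_1,\dots,w_j\}$ blocks $M_0$. This contradicts correctness and proves the claim.

{\it Counting.} There are at most $Q=2^{B+2}N$ possible events. Put
\[
\lambda_f=\frac{d_f\log K}{2\log Q}.
\]
The number of histories with fewer than $\lambda_f$ events is at most $2Q^{\lambda_f}=2K^{d_f/2}$. This is at most $K^{d_f}/2$, because $K\ge16$. Choose $y$ uniformly at random. By the claim, with probability at least $1/2$, every complete execution on $\Gamma_y$ has at least $\lambda_f$ events at $f$.

Let $L(y)$ be the least number of messages in a complete execution on $\Gamma_y$. A message gives rise to at most two events, so
\[
\mathbb{E}\,L(y)\ge\frac14\sum_{f\in\cF_0}\lambda_f=\frac{m_0\log K}{8\log Q}\ge\frac{m\log K}{16\,(B+2+\log N)}.
\]
Some $y$ has $L(y)$ at least this large, which proves the theorem.
\end{proof}

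\section{Example}\label{app:example}

We run Algorithm~\ref{alg:chain} on the instance used to illustrate BDAA in~\cite{Tou15}. Under equal sharing, the cell $\{f_1,w_1,w_2\}$ pays $10$, the cells $\{f_1,w_1\}$ and $\{f_1,w_2\}$ pay $0.5$, the cell $\{f_2,w_1\}$ pays $1$, and the cell $\{f_3,w_2\}$ pays $100$. Suppose that each scope consists of the AP and its rivals, and that the tour starts at $f_2$.

The query of $f_2$ returns $f_1$, and that of $f_1$ returns $f_3$. The chain is now $f_2,f_1,f_3$, with values $1,10,100$. The query of $f_3$ returns $f_3$, which commits to $\{f_3,w_2\}$. The value of $f_1$ falls to $0.5$, so its call ends without another query. The key of $f_2$ is unchanged, as Lemma~\ref{lem:chain} guarantees. AP $f_2$ queries again and commits to $\{f_2,w_1\}$. The core stable matching is reached after four queries.

\end{document}
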